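# A Polynomial Birkhoff–Hopf Theorem and Horizon-Free Abstractions of Log-Concave Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic invariance over long time horizons for discrete-time Markov processes on $\mathbb R^n$. The known error bound for their abstraction as dynamic Bayesian networks (DBN) grows linearly with the horizon. We show that log-concavity removes this dependence, with no stability assumption.

Our main result is an exponential improvement of the Birkhoff–Hopf theorem. A product of positive log-concave kernels on bounded convex sets, each of projective diameter at most $\Delta$, forgets its initial state within $O(1+\Delta^2)$ steps. This holds in every dimension and needs neither smoothness nor symmetry. The order is optimal, whereas general positive kernels can need order $e^{\Delta/2}$ steps. For linear Gaussian systems we prove a sharper inequality. It gives a fundamental gap of at least $1/\mathrm{diam}^2$ for Dirichlet Schrödinger operators on bounded convex domains, with a convex potential and an arbitrary linear drift.

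For log-concave processes that satisfy a relative Lipschitz condition, and for a box of safe states, we deduce that one DBN with polynomially many bins per dimension approximates the failure probability to small relative error at all horizons. Without log-concavity, even an exponentially fine grid can have error close to one.

## 1 Introduction

Safety requirements for engineered systems often concern failures that are rare at each step and accumulate over a long period of operation. They are formalized by the probabilistic invariance problem, which asks for the probability $p_N$ that a Markov process stays in a safe set for $N$ steps.

Over continuous state spaces, $p_N$ is usually computed on a finite abstraction with a guaranteed error [1]. Esmaeil Zadeh Soudjani, Abate and Majumdar [7] grid each coordinate separately and store the abstraction as a DBN. For structured processes, this makes the number of bins per coordinate polynomial in the dimension. That number is still proportional to $N$, because the analysis adds one error term per step. Yet the time to failure can be exponential in the squared ratio of the safety margin to the noise. The guarantee is also additive, so it says little about a small failure probability.

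Errors stop accumulating if the process, *conditioned on having stayed safe*, forgets its past. The classical tool for proving this is the Birkhoff–Hopf theorem [4, 11]. It gives a forgetting time of order $e^{\Delta/2}$, where $\Delta$ is the projective diameter of the transition kernel. For a network of $n$ components, $\Delta$ typically grows linearly with $n$, so this time is exponential in the dimension.

We prove that log-concavity turns this exponential into a polynomial.

- Positive log-concave kernels on bounded convex sets forget in $O(1+\Delta^2)$ steps (Theorem 6). They may vary with time and need not be smooth or reversible.
- For a linear Gaussian system confined to a convex set, the $N$-step kernel has projective diameter at most $\pi^2D^2/(4N)$. Here $D$ bounds, in units of the noise, the diameters of the set and of its image under the dynamics (Theorem 7). The orders of the two forgetting times are optimal (Proposition 9).
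- For a log-concave process with a relative Lipschitz condition and a box of safe states, the DBN of [7] has a relative error bound in which the forgetting time replaces $N$ (Theorem 10). The number of Bellman iterations also becomes independent of $N$ (Theorem 11).
- For linear Gaussian systems and boxes, a randomized algorithm approximates the failure probability to relative error $\varepsilon$. Its running time is polynomial in the input length with $N$ in binary, in $1/\varepsilon$, and in the diameter of the box in units of the noise (Corollary 12).

Both forgetting theorems interpolate between two distributions on paths, with a different interpolation parameter at each time step. Convexity keeps the interpolated paths safe, so a cost arises only from the differences between consecutive parameters.

Section 2 fixes the model. Section 3 states the forgetting theorems, and Section 4 applies them to abstraction and model checking. Section 5 compares the results with earlier work, and Section 6 lists open questions. All proofs are in the Appendix.

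## 2 Log-Concave Markov Processes and Probabilistic Invariance

### 2.1 Structured Processes and Probabilistic Invariance

As in [7], we consider a Markov process $s(0),s(1),\dots$ on $\mathbb R^n$ whose transition density factorizes:
$$t_{\mathfrak s}(\bar s\mid s)=\prod_{j=1}^n t_j(\bar s_j\mid s).$$
Throughout, a *convex domain* is a bounded convex Borel set with non-empty interior. Logarithms are natural. For $a,b\ge0$ we write $a\approx_\varepsilon b$ if $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$.

**Definition 1** (Probabilistic Invariance). For a Borel set $A$ and $s_0\in A$, let
$$p_N(s_0,A)=\mathbb P\{s(t)\in A\text{ for }0\le t\le N\mid s(0)=s_0\}.$$
The *failure probability* is $1-p_N(s_0,A)$.

Let the safe set $A$ be a convex domain. Let $I_j$ be its projection on coordinate $j$, and put $I=\prod_jI_j$. We use a symbol $\bot$ for leaving $I_j$, and set $t_j(\bot\mid s)=1-\int_{I_j}t_j(\bar s_j\mid s)\,d\bar s_j$.

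**Assumption 1** (Log-concavity). On $I\times I$, the function $(s,\bar s)\mapsto t_{\mathfrak s}(\bar s\mid s)$ is positive and bounded, and its logarithm is concave.

**Assumption 2** (Relative Lipschitz condition). There are constants $\ell_{ij}\ge0$ such that, for all $j$, all $s,s'\in I$ and all $\bar s_j\in I_j\cup\{\bot\}$,
$$t_j(\bar s_j\mid s)\le \exp\Big(\sum_i\ell_{ij}|s_i-s_i'|\Big)\,t_j(\bar s_j\mid s').$$

Assumption 2 is a multiplicative version of the Lipschitz condition of [7]. One can take $\ell_{ij}=0$ when the DBN has no arc from $i$ to $j$. We call $\mathcal O_i=\sum_j\ell_{ij}$ the *out-weight* of coordinate $i$.

**Example 2.** Consider
$$s(t+1)=\Phi s(t)+b+\zeta(t),\tag{1}$$
where $\Phi=[a_{ij}]$ is any matrix and the noise is independent across times and coordinates. Assumption 1 holds whenever each noise density is positive and log-concave.

For Laplace or logistic noise of scale $\sigma_j$, the log-density is $1/\sigma_j$-Lipschitz, so Assumption 2 holds with $\ell_{ij}=|a_{ji}|/\sigma_j$. For Gaussian noise of variance $\sigma_j^2$, it holds with
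$$\ell_{ij}=|a_{ji}|\,\frac{r_j+\sigma_j}{\sigma_j^2},\qquad r_j=\sup_{s\in I,\ \bar s_j\in I_j}|\bar s_j-(\Phi s+b)_j|.$$
For $\bar s_j=\bot$, this uses the fact that the logarithmic derivative of the standard normal tail at $z$ has modulus at most $|z|+1$.

### 2.2 Projective Diameter and Memory

A *kernel* from a convex domain $A$ to a convex domain $A'$ is a bounded Borel function $k:A\times A'\to(0,\infty)$. It need not be normalized. It is *log-concave* if $\log k$ is jointly concave. Kernels act on functions and compose by integration:
$$kf(x)=\int k(x,y)f(y)\,dy,\qquad fk(y)=\int f(x)k(x,y)\,dx,\qquad k_1k_2(x,z)=\int k_1(x,y)k_2(y,z)\,dy.$$
Let $k_A$ be the restriction of $t_{\mathfrak s}(y\mid x)$ to $A\times A$. The Bellman recursion for invariance is then $p_N(\cdot,A)=k_A^N\mathbf 1$.

The *Hilbert distance* between positive functions is $d_H(f,g)=\log\sup(f/g)-\log\inf(f/g)$.

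**Definition 3** (Memory). The *projective diameter* of a kernel is
$$\Delta(k)=\sup_{x,x',y,y'}\log\frac{k(x,y)\,k(x',y')}{k(x,y')\,k(x',y)}.$$
A sequence of composable kernels has *memory at most $\tau$* if the product of any $\tau$ consecutive ones has projective diameter at most $2$. The memory of one kernel $k$ is that of the sequence $k,k,\dots$

**Theorem 4** (Birkhoff [4], Hopf [11]; see also [8]). *Let $k$ be a kernel.*

*(a) For positive bounded Borel functions $f,g$, we have $d_H(kf,kg)\le\tanh(\Delta(k)/4)\,d_H(f,g)$. The same holds for $fk$ and $gk$.*

*(b) If $A=A'$ and $\Delta(k)<\infty$, then $k$ has a simple eigenvalue $\lambda_1>0$ with a positive eigenfunction. Every other eigenvalue has modulus at most $\tanh(\Delta(k)/4)\,\lambda_1$.*

Applying (a) to rows or columns shows that multiplication by $k$, on either side, contracts projective diameters by the factor $\tanh(\Delta(k)/4)$. Since $\tanh(1/2)<1/2$, memory at most $\tau$ implies
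$$\Delta(k_1\cdots k_N)\le 2^{\,2-\lfloor N/\tau\rfloor}\qquad(N\ge\tau).\tag{2}$$
For one kernel of finite projective diameter, it also implies
$$|\lambda|\le 2^{-1/\tau}\lambda_1\qquad\text{for every eigenvalue }\lambda\ne\lambda_1.\tag{3}$$

In general Theorem 4 cannot be improved. Consider the kernel on $[0,2]$ that equals $1$ on the two diagonal unit squares and $e^{-\Delta/2}$ elsewhere. It has projective diameter $\Delta$ and $\lambda_2/\lambda_1=\tanh(\Delta/4)$, so its memory is $\Omega(e^{\Delta/2})$.

## 3 Polynomial Memory of Log-Concave Kernels

The results of this section do not use the product structure or Assumption 2.

### 3.1 General Log-Concave Kernels

In the last example, one bit of the state survives a step except with exponentially small probability. The following isoperimetric inequality rules this out for log-concave kernels.

**Lemma 5.** *Let the joint density of $(X,Y)$ be a log-concave kernel of projective diameter at most $\Delta$. Let $S,S'$ be Borel sets with $p=\mathbb P(X\in S)\in(0,1/2]$. Then*
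$$\mathbb P\big(\mathbf 1_S(X)\ne\mathbf 1_{S'}(Y)\big)\ \ge\ \frac p{24}\,\min\Big\{1,\frac{\log(1/p)}{\Delta+2}\Big\}.$$

Neither a metric nor the dimension appears in this inequality. Applied to consecutive states of the conditioned process, it gives our main theorem.

**Theorem 6.** *Every sequence of composable log-concave kernels, each of projective diameter at most $\Delta<\infty$, has memory at most*
$$\tau=\lceil10^5(\Delta+2)^2\rceil .$$
*In particular, for a log-concave kernel $k$ from a convex domain to itself with $\Delta(k)<\infty$, every eigenvalue $\lambda\neq\lambda_1$ satisfies*
$$\frac{|\lambda|}{\lambda_1}\le1-\frac{c}{(\Delta(k)+2)^2},$$
*where $c>0$ is a universal constant.*

We have not optimized the constant. Multiplying $k_t(x,y)$ by a positive bounded log-concave function of $y$ preserves the hypotheses. The theorem therefore also bounds the forgetting time of filters with such likelihoods, uniformly over the observations.

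### 3.2 Linear Gaussian Systems

For Gaussian noise a direct argument gives more. Fix a positive definite covariance $\Sigma$, and measure diameters in the norm $\|v\|=|\Sigma^{-1/2}v|$. Let $A_0,A_1,\dots$ be convex domains in $\mathbb R^n$, and let
$$k_t(x,y)=w_t(y)\exp\big(-\tfrac12\|y-\Phi_tx-b_t\|^2\big),\qquad (x,y)\in A_{t-1}\times A_t.\tag{4}$$
The matrices $\Phi_t$ and vectors $b_t$ are arbitrary. The weights $w_t$ are positive, bounded, Borel and log-concave.

**Theorem 7.** *Suppose that $\operatorname{diam}A_t\le D$ and $\operatorname{diam}(\Phi_tA_{t-1})\le D'$ for all $t\ge1$.*

*(a) If $D'\le D$, then for every $N\ge1$,*
$$\Delta(k_1\cdots k_N)\le\frac{\pi^2D^2}{4N}.$$
*Hence the memory is at most $\lceil\pi^2D^2/8\rceil$.*

*(b) For any $D\ge1$ and any $D'$, the memory is at most $\lceil10D^2\rceil+O(\log\log(3+D'))$, with a universal implied constant.*

For comparison, the $N$-step kernel of an unconstrained Gaussian random walk has projective diameter $D^2/N$ when its endpoints range over a set of diameter $D$. Part (a) loses only the factor $\pi^2/4$ against this value. Part (b) shows that even a very unstable matrix has little effect on the memory bound. In continuous time the dependence on the drift disappears.

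**Corollary 8.** *Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, with Euclidean diameter $D$. Let $V$ be continuous and convex on $\overline\Omega$, and let $B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ be arbitrary. Let $\mu_1$ be the principal Dirichlet eigenvalue of*
$$-\nabla^2-(Bx+b)\cdot\nabla+V$$
*on $\Omega$. Then every other Dirichlet eigenvalue $\mu$ satisfies*
$$\operatorname{Re}\mu-\mu_1\ \ge\ \frac{32}{e\pi^2D^2}\ >\ \frac1{D^2}.$$

### 3.3 Optimality of the Bounds

**Proposition 9.** *Consider a random walk restricted to $[0,D]$, and let $D\to\infty$. With step density $e^{-|z|}/2$, the kernel has $\Delta=2D$ and memory $\Omega(\Delta^2)$. With standard Gaussian steps, it has memory $\Omega(D^2)$.*

## 4 Horizon-Free Abstraction and Model Checking

### 4.1 Quantification of the Error for All Horizons

We use the DBN of [7, Algorithm 1] unchanged. Each $I_j$ is partitioned into finitely many intervals, called bins, of length at most $\delta_j$. Each bin has an arbitrary representative point. A product of bins is a *cell*, and $\xi(s)$ denotes the representative of the cell that contains $s$.

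From a representative $z$, coordinate $j$ moves to a bin with probability equal to the integral of $t_j(\cdot\mid z)$ over that bin, and otherwise to $\bot$. The coordinates move independently. A cell is safe if it meets $A$. Let $\hat p_N$ be the probability that the DBN, started at $\xi(s_0)$, visits only safe cells up to time $N$.

Let $\bar A$ be the union of the safe cells and $A^+$ its convex hull. If $A$ is a box, then $A^+=A$.

Let $\tau$ bound the memory of both $k_A$ and $k_{A^+}$. Under Assumption 2, their projective diameters are at most $2\sum_i\mathcal O_i|I_i|$. Under both assumptions, Theorem 6 therefore allows
$$\tau=\Big\lceil4\cdot10^5\Big(1+\sum_i\mathcal O_i|I_i|\Big)^2\Big\rceil.$$
For (1) with Gaussian noise, Theorem 7 allows $\tau=\lceil\pi^2D^2/8\rceil$, where $D$ bounds the diameters of $I$ and $\Phi I$.

**Theorem 10.** *Under Assumptions 1 and 2, put*
$$\omega=(4\tau+2)\sum_{i=1}^n\mathcal O_i\delta_i.$$
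*Then, for every $N$ and every $s_0\in A$,*
$$p_N(s_0,A)^{\exp(\omega)}\ \le\ \hat p_N\ \le\ p_N(s_0,A^+)^{\exp(-\omega)}.$$
*If $A$ is a box and $p_N=p_N(s_0,A)$, then for every $N$,*
$$1-\hat p_N\approx_\omega1-p_N,\qquad|\hat p_N-p_N|\le\omega/e .$$
*For a box, the probability of each cell at time $N$, conditional on safety up to time $N$, also agrees in the two models up to a factor $e^{\omega}$.*

For a box, the choice $\delta_i\le\varepsilon/((4\tau+2)\,n\,\mathcal O_i)$ thus gives $\omega\le\varepsilon$, for all horizons at once.

### 4.2 Efficient Model Checking over Long Horizons

Once the process has forgotten its initial state, its failure rate is almost constant. The Bellman recursion can then be stopped and extrapolated.

**Theorem 11.** *In the setting of Theorem 10, let $A$ be a box, let $0<\varepsilon<1$, and put $M=\tau\lceil\log_2(4/\varepsilon)\rceil$. For $N\ge M$, define*
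$$\tilde p_N=\hat p_M\,(\hat p_{M+1}/\hat p_M)^{N-M}.$$
*Then $-\log\tilde p_N\approx_{\omega+\varepsilon}-\log p_N$ and $1-\tilde p_N\approx_{\omega+\varepsilon}1-p_N$.*

So $M+1$ iterations of the sum-product algorithm of [7] answer the invariance problem for all horizons and all initial states. Each iteration still takes time exponential in $n$. For linear Gaussian systems, randomization removes this cost.

**Corollary 12.** *Consider (1) with non-degenerate Gaussian noise, a box $A$ and $s_0\in A$, all given by rational data. Let $N$ be given in binary, and let $D$ be the diameter of $A$ in the norm of Section 3.2. For $0<\varepsilon<1$, a randomized algorithm computes floating-point approximations of $-\log p_N$ and $1-p_N$ that are correct up to a factor $e^{\varepsilon}$ with probability at least $3/4$. Its running time is polynomial in the input length, $D$ and $1/\varepsilon$.*

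### 4.3 Necessity of Log-Concavity

Without Assumption 1, the error is not bounded, uniformly in the horizon, by the grid size times a polynomial in the parameters.

**Proposition 13.** *For arbitrarily large $n$, there are a process $s(t+1)=f(s(t))+\zeta(t)$ with independent Gaussian noise, a box with sides of length at most $4$, and an initial state with the following properties. Assumption 2 holds with $\ell_{ij}=O(n)$. Yet for a uniform grid of width $2^{-\Omega(n)}$, with right endpoints as representatives, there is a horizon $N$ at which $p_N=1-o(1)$ and $\hat p_N=o(1)$.*

## 5 Comparison with the State of the Art

**Abstraction.** Take (1) with $b=0$, noise $\mathcal N(0,\sigma^2\mathrm{Id})$ and $A=[-\alpha,\alpha]^n$. Let $\beta=\alpha/\sigma\ge1$. Suppose that the absolute row sums of $\Phi$ are bounded by a constant, as they are for the bidiagonal matrix in the case study of [7]. Then $\tau=O(n\beta^2)$ and $\sum_i\mathcal O_i|I_i|=O(n\beta^2)$. Table 1 lists the resulting costs.

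| Analysis | Bins per dimension | Bellman iterations | Guarantee |
|---|---|---|---|
| [7] | $O(Nn\beta^2/\varepsilon)$ | $N$ | additive, up to horizon $N$ |
| Section 4 with the classical Theorem 4 | $e^{O(n\beta^2)}/\varepsilon$ | $e^{O(n\beta^2)}\log(1/\varepsilon)$ | relative, all horizons |
| Section 4 with Theorem 7 | $O(n^2\beta^4/\varepsilon)$ | $O(n\beta^2\log(1/\varepsilon))$ | relative, all horizons |

*Table 1. Cost of error $\varepsilon\le1/2$ in the failure probability.*

For example, let the absolute row sums be at most $1/2$ and let $s_0=0$. Each coordinate has variance at most $4\sigma^2/3$, so $1-p_N\le2nNe^{-3\beta^2/8}$. For $n=4$ and $\beta=10$, the system survives $10^{15}$ steps with probability above $1/2$, while $\tau=1974$ is a valid memory bound. For horizons much shorter than $\tau$, the additive bound of [7] is smaller than ours.

The infinite-horizon analysis of Tkachev and Abate [20] relies on contraction of $k_A$ in the supremum norm. Its constants therefore reflect the time to failure. Simulation relations [10] can give horizon-independent guarantees for stable or stabilizable linear systems, through a comparison with enlarged and shrunken safe sets. For a box, Theorem 10 compares probabilities of the same set and needs no stability.

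**Forgetting and spectral gaps.** The passage from Hilbert-metric contraction to time-uniform approximation is standard in filtering [14], and the proof of Theorem 10 follows it. What is new there is the polynomial contraction time. Whiteley [21] proves dimension-free Wasserstein contraction for linear Gaussian signals with log-concave likelihoods. His rate is positive when the drift is contractive or the likelihoods are sufficiently strongly log-concave. Oçafrain [16] obtains rates of convergence to quasi-stationarity from Poincaré inequalities and Bakry–Émery criteria.

The closest precedent for replacing Birkhoff's exponential constant by a polynomial is the work of Delalande [6] and of Chizat, Delalande and Vaškevičius [5] on entropic optimal transport. They derive variance inequalities from the Prékopa–Leindler inequality, for bilinear or semiconcave costs. In the Gaussian case, such inequalities offer another route to a spectral gap of the right order. Theorem 6 assumes no second-order bound on the interaction, and Theorem 7 is a pointwise inequality for the whole product of kernels.

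For $B=0$ and $b=0$, Corollary 8 is the gap theorem of Singer, Wong, Yau and Yau [19] with a smaller constant. The sharp constant in that case is $3\pi^2$, by Andrews and Clutterbuck [2]. Wolfson [22] treats a class of non-symmetric operators, with bounds that depend on the coefficients. Our bound is uniform over all linear drifts.

**Techniques.** Triangular transport goes back to Knothe [12]. Ascolani, Lavenant and Zanella [3] apply it to some coordinates at a time, in order to analyze Gibbs samplers for smooth log-concave targets. Deforming a configuration in two opposite directions, as we do for Theorem 7, is reminiscent of Pfister's proof of the Mermin–Wagner theorem [17]. The step from Lemma 5 to Theorem 6 uses Cheeger's inequality [13] and the spectral profile method [9].

## 6 Conclusions and Future Directions

A log-concave process that is conditioned to stay in a bounded convex set has memory at most quadratic in the projective diameter of its kernel. Under a relative Lipschitz condition and for boxes, this memory takes the place of the horizon in both the size of the DBN and the number of Bellman iterations.

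Our results do not cover noise that is degenerate or whose bounded support makes the kernel vanish on part of the safe set. They also do not cover optimal control, where the Bellman operator is nonlinear. Finally, we do not know whether Corollary 8 holds with the constant $3\pi^2$.

## A Proof of Statements

We first record the form of Knothe's construction that we need. It allows each coordinate to have its own interpolation parameter.

**Lemma 14.** *Let $f_0,f_1$ be Borel probability densities on $\mathbb R^d$. There are measurable maps $R^0,R^1:(0,1)^d\to\mathbb R^d$ and functions $r_i^0,r_i^1$, positive and finite almost everywhere, with the following properties. For $\theta\in[0,1]^d$, put*
$$R_i^\theta=(1-\theta_i)R_i^0+\theta_iR_i^1,\qquad J^\theta=\prod_{i=1}^d\big((1-\theta_i)r_i^0+\theta_ir_i^1\big).$$

*(i) Almost everywhere, $f_0(R^0)J^0=f_1(R^1)J^1=1$.*

*(ii) For every $\theta$ and every Borel $g\ge0$, we have $\int_{(0,1)^d}g(R^\theta)J^\theta\,du\le\int_{\mathbb R^d}g$.*

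*Proof.* Define $R_i^j(u)$ recursively as the $u_i$-quantile of the conditional law of coordinate $i$ under $f_j$, given that the earlier coordinates equal $R_1^j(u),\dots,R_{i-1}^j(u)$. On the null set where this law is undefined, use the uniform law on $(0,1)$. Put $r_i^j=\partial R_i^j/\partial u_i$.

Let $f$ be a density on $\mathbb R$, with distribution function $F$ and quantile function $q$. Then $F(q(u))=u$, and $q$ is differentiable almost everywhere. Also $F'=f$ outside a null set. The point $q(u)$ avoids this set for almost every $u$, because $q$ maps the uniform law to $f$. Hence $f(q)q'=1$ almost everywhere. Multiplying these identities over the conditional densities gives (i).

The function $R_i^\theta$ depends only on $u_1,\dots,u_i$ and increases in $u_i$. Every increasing $q$ satisfies $\int g(q(u))q'(u)\,du\le\int g$ for Borel $g\ge0$ on $\mathbb R$. Applying this to $u_d,u_{d-1},\dots,u_1$ in turn gives (ii). ∎

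### Proof of Lemma 5

Let $k$ be the density of $(X,Y)$, extended by zero, and put $\Lambda=\Delta+2$. Apply Lemma 14 to $f_0=k\,\mathbf 1_{\{x\in S\}}/p$ and $f_1=k$. Use the parameter $a$ for all coordinates of $x$ and the parameter $b$ for all coordinates of $y$. Suppressing the argument $u$, write
$$R^\theta=(x_a,y_b),\qquad F(a,b)=k(x_a,y_b)\,J^\theta.$$
By Lemma 14(ii), for all $a,b\in[0,1]$ and every Borel set $E$,
$$\int\mathbf 1_E(x_a,y_b)\,F(a,b)\,du\le\mathbb P((X,Y)\in E).\tag{5}$$

For almost every $u$, the following hold.

- By Lemma 14(i), $x_0\in S$, $F(0,0)=p$ and $F(1,1)=1$.
- The function $\log F$ is concave on $[0,1]^2$. Indeed, $k$ is log-concave and each factor of $J^\theta$ is a positive affine function.
- We have $F(1,0)F(0,1)\ge e^{-\Delta}F(0,0)F(1,1)=e^{-\Delta}p$. Indeed, $J^\theta$ is a function of $a$ times a function of $b$, so it cancels from the cross-ratio.

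Let $G$ be the set of such $u$ with $F(0,1)\le4$. By (5) and Markov's inequality, $G$ has measure at least $3/4$. On $G$ we have $F(1,0)\ge pe^{-\Lambda}$. For $b\le a$, write $(a,b)=(1-a)(0,0)+b(1,1)+(a-b)(1,0)$. Concavity gives
$$F(a,b)\ge p^{1-b}e^{-\Lambda(a-b)}\qquad\text{on }G.\tag{6}$$

Put
$$a_*=\frac{\log2}{\log(1/p)}\le1,\qquad m=\Big\lceil\frac{\Lambda}{\log(1/p)}\Big\rceil,\qquad h=\frac{a_*}m,$$
so that $\Lambda h\le\log2$. By (6), $F(a_*,a_*)\ge2p$ on $G$. By (5) with $E=\{x\in S\}$, the set of $u\in G$ with $x_{a_*}\in S$ has measure at most $1/2$. So $G'=\{u\in G:x_{a_*}\notin S\}$ has measure at least $1/4$.

Now let $E=\{(x,y):\mathbf 1_S(x)\ne\mathbf 1_{S'}(y)\}$. For $u\in G'$, the sequence
$$\mathbf 1_S(x_0),\ \mathbf 1_{S'}(y_0),\ \mathbf 1_S(x_h),\ \mathbf 1_{S'}(y_h),\ \dots,\ \mathbf 1_S(x_{mh})$$
starts with $1$ and ends with $0$. Hence, for some $0\le j<m$, one of the points $(x_{jh},y_{jh})$ and $(x_{(j+1)h},y_{jh})$ lies in $E$. By (6), $F\ge p$ at points of the first kind and $F\ge p/2$ at points of the second kind. A union bound and (5) give
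$$\frac14\le m\Big(\frac1p+\frac2p\Big)\,\mathbb P((X,Y)\in E).$$
The claim follows because $m\le2\max\{1,\Lambda/\log(1/p)\}$. ∎

### Proof of Theorem 6

Put $\Lambda=\Delta+2$ and $\chi(p)=\frac1{48}\min\{1,\log(1/p)/\Lambda\}$. The function $\chi$ is non-increasing.

*Step 1: one-step inequalities.* Let $(X,Y)$ be as in Lemma 5, and let $X'$ be a conditionally independent copy of $X$ given $Y$. For bounded $f$, put
$$\mathcal E(f)=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2=\mathbb Ef(X)^2-\mathbb E\big(\mathbb E[f(X)\mid Y]\big)^2 .$$
Let $p=\mathbb P(X\in S)\in(0,1/2]$ and $h(y)=\mathbb P(X\in S\mid Y=y)$. Lemma 5 with $S'=\{h>1/2\}$ gives
$$\mathbb P(X\in S,\,X'\notin S)=\mathbb E\,h(1-h)\ge\tfrac12\mathbb E\min\{h,1-h\}\ge p\,\chi(p).$$
Let $g\ge0$ be bounded, with $\mathbb P(g(X)>0)\le p\le1/2$. Integrate the last inequality over the level sets of $g^2$ and apply Cauchy–Schwarz:
$$\chi(p)\,\mathbb Eg^2\le\tfrac12\mathbb E|g(X)^2-g(X')^2|\le\sqrt{2\,\mathcal E(g)\,\mathbb Eg^2}.$$
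Thus $\mathcal E(g)\ge\frac12\chi(p)^2\,\mathbb Eg^2$. We use this in two ways.

First, let $g_\pm$ be the positive and negative parts of $f$ minus a median. Since $\mathcal E(f)\ge\mathcal E(g_+)+\mathcal E(g_-)$,
$$\mathcal E(f)\ge\tfrac12\chi(1/2)^2\operatorname{Var}f.\tag{7}$$

Second, suppose that $f\ge0$, $\mathbb Ef=1$ and $Q=\mathbb Ef^2\ge8$. Take $g=(f-Q/4)_+$. Then $\mathbb P(g>0)\le4/Q$ and $\mathcal E(g)\le\mathcal E(f)$. Also $g^2\ge f^2-Qf/2$, so $\mathbb Eg^2\ge Q/2$. Hence
$$\mathcal E(f)\ge\tfrac14\chi(4/Q)^2\,Q.\tag{8}$$

*Step 2: a reference chain.* Let $N=\lceil10^5\Lambda^2\rceil$, and take consecutive kernels $k_1,\dots,k_N$. Put
$$\alpha_t=\mathbf 1k_1\cdots k_t,\qquad\beta_t=k_{t+1}\cdots k_N\mathbf 1,\qquad Z=\int\alpha_t\beta_t,$$
where $Z$ does not depend on $t$. Let $(X_0,\dots,X_N)$ have density $Z^{-1}\prod_tk_t(x_{t-1},x_t)$.

Marginals of log-concave functions are log-concave [18], so $\alpha_t$ and $\beta_t$ are log-concave. The pair $(X_t,X_{t+1})$ has density $Z^{-1}\alpha_t(x)k_{t+1}(x,y)\beta_{t+1}(y)$. This is a log-concave kernel of projective diameter at most $\Delta$. Step 1 therefore applies to this pair, in either order.

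Fix an initial point $x$. For $t\ge1$, the density of $X_t$ given $X_0=x$, relative to the law of $X_t$, is
$$f_t(y)=\frac{Z\,(k_1\cdots k_t)(x,y)}{\beta_0(x)\,\alpha_t(y)}.$$
It has mean $1$, and $f_{t+1}(X_{t+1})=\mathbb E[f_t(X_t)\mid X_{t+1}]$. The cross-ratio bound for $k_1$ gives $f_1(y)\le e^\Delta f_1(y')$ for all $y,y'$, so $f_1\le e^\Delta$. Thus $Q_t=\mathbb Ef_t(X_t)^2$ satisfies
$$Q_1\le e^\Delta,\qquad Q_{t+1}=Q_t-\mathcal E_t(f_t),$$
where $\mathcal E_t$ is the form associated with $(X_t,X_{t+1})$.

*Step 3: decay.* Put $\kappa=(96\Lambda)^{-2}$ and $L_t=\log(Q_t/4)\le\Lambda$. If $Q_t\ge8$, then (8) gives $L_{t+1}\le L_t-\kappa L_t^2$. If also $Q_{t+1}\ge8$, it follows that
$$\frac1{L_t}+\kappa\le\frac1{L_{t+1}}\le\frac1{\log2}.$$
Hence $Q_t<8$ for some $t\le2+1.45/\kappa$.

By (7), each further step multiplies $\operatorname{Var}f_t=Q_t-1$ by at most $1-0.96\kappa$. After $\lceil3/\kappa\rceil$ further steps, the variance is at most $7e^{-2.88}<2/5$. Therefore
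$$\operatorname{Var}f_t(X_t)\le2/5\qquad\text{for }\ 5/\kappa=46080\Lambda^2\le t\le N.$$

*Step 4: a pointwise bound.* Fix a terminal point $z$. The same argument in reversed time applies to
$$g_t(y)=\frac{Z\,(k_{t+1}\cdots k_N)(y,z)}{\beta_t(y)\,\alpha_N(z)}.$$
At $t=\lfloor N/2\rfloor$, both $f_t$ and $g_t$ have mean $1$ and variance at most $2/5$. By Cauchy–Schwarz,
$$\frac{Z\,(k_1\cdots k_N)(x,z)}{\beta_0(x)\,\alpha_N(z)}=\mathbb E\,f_t(X_t)g_t(X_t)\in\Big[\frac35,\frac75\Big]$$
for all $x$ and $z$. The factors $\beta_0(x)$ and $\alpha_N(z)$ cancel from cross-ratios. Hence $\Delta(k_1\cdots k_N)\le2\log(7/3)<2$. The eigenvalue bound follows from (3). ∎

### Proof of Theorem 7

*Step 1: exchanging the ends of two paths.* Fix numbers $1=\phi_0>\phi_1>\dots>\phi_N=-1$. For paths $x,y\in\prod_{t=0}^NA_t$, put $v_t=x_t-y_t$ and
$$x_t^\pm=\tfrac12(x_t+y_t)\pm\tfrac12\phi_tv_t .$$
By convexity, $x_t^\pm\in A_t$. The path $x^+$ runs from $x_0$ to $y_N$, and $x^-$ runs from $y_0$ to $x_N$.

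Let $W(x)=\prod_tk_t(x_{t-1},x_t)$. Log-concavity gives $w_t(x_t^+)w_t(x_t^-)\ge w_t(x_t)w_t(y_t)$. The parallelogram law, applied to the exponents in (4), then gives
$$W(x^+)W(x^-)\ge e^{-\sum_tc_t}\,W(x)W(y),\tag{9}$$
where
$$c_t=\tfrac14\sup_{\|v\|\le D,\ \|v'\|\le D'}\big(\|\phi_tv-\phi_{t-1}v'\|^2-\|v-v'\|^2\big).$$
Here $v$ stands for $v_t$ and $v'$ for $\Phi_tv_{t-1}$.

*Step 2: integration.* Put $K=k_1\cdots k_N$. We claim that $\Delta(K)\le\sum_tc_t$. For $N=1$ this is (9).

For $N\ge2$, fix $x_0,y_0,x_N,y_N$. Apply Lemma 14 to the two densities of the interior points,
$$f_0=\frac{W(x_0,\cdot,x_N)}{K(x_0,x_N)},\qquad f_1=\frac{W(y_0,\cdot,y_N)}{K(y_0,y_N)}.$$
Give every coordinate at time $t$ the parameter $(1-\phi_t)/2$. If $x$ and $y$ have interior points $R^0$ and $R^1$, then $x^+$ and $x^-$ have interior points $R^\theta$ and $R^{1-\theta}$. The weighted AM–GM inequality, applied to each factor, gives $J^\theta J^{1-\theta}\ge J^0J^1$. Using Lemma 14(ii), Cauchy–Schwarz, (9) and Lemma 14(i), in this order, we get
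$$\begin{aligned}K(x_0,y_N)K(y_0,x_N)&\ge\int W(x^+)J^\theta du\int W(x^-)J^{1-\theta}du\\&\ge\Big(\int\sqrt{W(x^+)W(x^-)J^\theta J^{1-\theta}}\,du\Big)^2\\&\ge e^{-\sum_tc_t}\Big(\int\sqrt{W(x)J^0\,W(y)J^1}\,du\Big)^2\\&=e^{-\sum_tc_t}K(x_0,x_N)K(y_0,y_N).\end{aligned}$$
This proves the claim.

*Step 3: the cost of one step.* Let $\psi\in[\phi_t,\phi_{t-1}]$ with $|\psi|<1$. Write
$$\phi_tv-\phi_{t-1}v'=\psi(v-v')+z,\qquad z=(\phi_t-\psi)v-(\phi_{t-1}-\psi)v'.$$
Completing the square shows that $\|\psi a+z\|^2-\|a\|^2\le\|z\|^2/(1-\psi^2)$ for every vector $a$. Hence
$$c_t\le\frac{\big((\psi-\phi_t)D+(\phi_{t-1}-\psi)D'\big)^2}{4(1-\psi^2)}.\tag{10}$$

*Part (a).* Take $\phi_t=\cos(\pi t/N)$ and $\psi=\cos(\pi(t-\frac12)/N)$. Then $\phi_{t-1}-\phi_t=2\sqrt{1-\psi^2}\,\sin(\pi/(2N))$. So (10) gives $c_t\le D^2\sin^2(\pi/(2N))$, and $\sum_tc_t\le\pi^2D^2/(4N)$.

*Part (b).* Let $m$ be the least positive integer with $4^{(3/2)^{m-1}}\ge D'$. Then $m=O(\log\log(3+D'))$. Put $N=m+\lceil10D^2\rceil$. For $1\le t\le m$, set
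$$a_t=4^{-(3/2)^{m-t}},\qquad\phi_t=1-a_t/D^2.$$
Expanding the definition of $c_1$ gives $c_1\le\frac12(1-\phi_1)DD'\le\frac12$.

For $t\ge2$ we use (10) with $\psi=\phi_{t-1}$, which eliminates $D'$. For $2\le t\le m$, this gives $c_t\le a_t^2/(4a_{t-1})=\sqrt{a_t}/4$. These terms sum to at most $\frac14\sum_{j\ge0}2^{-1-j/2}<\frac12$.

For $t\ge m$, put $\phi_t=\cos\vartheta_t$, where the angles increase in equal steps $h$ from $\vartheta_m=\arccos\phi_m$ to $\vartheta_N=\pi$. We have $\vartheta_m\ge1/(2D)\ge h$. Since $\sin\vartheta/\vartheta$ decreases on $(0,\pi]$, it follows that $\phi_{t-1}-\phi_t\le2h\sin\vartheta_{t-1}$ for $t>m$. So $c_t\le D^2h^2$, and these terms sum to at most $\pi^2D^2/\lceil10D^2\rceil<1$. Altogether $\sum_tc_t\le2$. ∎

### Proof of Corollary 8

Let $dX=(BX+b)\,dt+\sqrt2\,dW$. The Dirichlet semigroup is given by the Feynman–Kac formula
$$P_Tf(x)=\mathbb E_x\Big[e^{-\int_0^TV(X_r)\,dr}f(X_T);\ X_r\in\Omega\text{ for all }r\le T\Big].$$
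It has a bounded, continuous and positive kernel on $\Omega\times\Omega$.

Sample $X$ at step $h=T/N$. The result is a linear Gaussian system with matrix $e^{hB}$ and covariance $2h(\mathrm{Id}+O(h))$. Restrict it to $\overline\Omega$, weight it by $e^{-hV}$, and call the resulting kernel $k_h$. In its noise norm, both $\overline\Omega$ and $e^{hB}\overline\Omega$ have squared diameter at most $(1+O(h))D^2/(2h)$. Theorem 7(a) gives
$$\Delta(k_h^N)\le(1+O(h))\,\frac{\pi^2D^2}{8T}.$$

Let $N\to\infty$ along powers of two. For bounded $f$ and $x\in\Omega$, dominated convergence gives $k_h^Nf(x)\to P_Tf(x)$. Here we use that paths are continuous, and that a path which reaches the boundary of a convex set almost surely leaves its closure at once. So, for bounded $f,g\ge0$,
$$P_Tf(x)\,P_Tg(x')\le e^{\pi^2D^2/(8T)}\,P_Tf(x')\,P_Tg(x).$$
By continuity of the kernel, $\Delta(P_T)\le\pi^2D^2/(8T)$.

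An eigenfunction with eigenvalue $\mu$ is an eigenfunction of $P_T$ with eigenvalue $e^{-T\mu}$. Theorem 4(b) and $\tanh x\le x$ give
$$e^{-T(\operatorname{Re}\mu-\mu_1)}\le\frac{\pi^2D^2}{32T}.$$
Take $T=e\pi^2D^2/32$. ∎

### Proof of Proposition 9

Let the step density $\rho$ have variance $v$. The kernel $k(x,y)=\rho(y-x)$ is self-adjoint on $L^2[0,D]$, and $\lambda_1\le1$. For $f\in H_0^1(0,D)$, extended by zero,
$$\|f\|_2^2-\langle f,kf\rangle=\tfrac12\int\rho(z)\,\|f(\cdot+z)-f\|_2^2\,dz\le\tfrac v2\|f'\|_2^2 .$$
The min–max principle on the span of $\sin(\pi x/D)$ and $\sin(2\pi x/D)$ gives $\lambda_2\ge1-2\pi^2v/D^2$. By (3), the memory is $\Omega(D^2)$ in both cases.

For $\rho(z)=e^{-|z|}/2$, the logarithm of the cross-ratio is at most $2D$. Equality holds at $x=y=0$ and $x'=y'=D$. ∎

### Proof of Theorem 10

Let $\hat s(t)$ start at $s_0$ and have transition density $t_{\mathfrak s}(\cdot\mid\xi(s))$ until it leaves $I$. Up to that time, $\xi(\hat s(t))$ evolves as the DBN. So $\hat p_N$ is the probability that $\hat s$ stays in $\bar A$ up to time $N$. Since $A\subseteq\bar A\subseteq A^+$, it suffices to compare the two processes on each $C\in\{A,A^+\}$.

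Put $\eta=\sum_i\mathcal O_i\delta_i$. Let $k$ and $\hat k$ be the two transition densities restricted to $C\times C$. Let $q(s)$ and $\hat q(s)$ be the probabilities of leaving $C$ in one step. Regard the next state as an element of $\prod_j(I_j\cup\{\bot\})$. By Assumption 2, its densities from $s$ and from $\xi(s)$ agree up to a factor $e^\eta$. Hence
$$\hat k\approx_\eta k,\qquad\hat q\approx_\eta q,\qquad1-\hat q\approx_\eta1-q.$$

For $t\ge1$, put $\nu_t=k^t(s_0,\cdot)$, $\hat\nu_t=\hat k^t(s_0,\cdot)$ and $d_t=d_H(\nu_t,\hat\nu_t)$. Since $\hat k^t\approx_{t\eta}k^t$, we have $d_t\le2t\eta$. By Theorem 4(a) and the memory bound,
$$d_{t+\tau}\le d_H(\nu_tk^\tau,\hat\nu_tk^\tau)+d_H(\hat\nu_tk^\tau,\hat\nu_t\hat k^\tau)\le\tfrac12d_t+2\tau\eta .$$
By induction, $d_t\le4\tau\eta$ for all $t\ge1$. Normalizing $\nu_N$ and $\hat\nu_N$ gives the statement about conditional probabilities.

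Let $\nu_0=\hat\nu_0$ be the point mass at $s_0$. The odds of failing at step $t+1$, given safety so far, are
$$o_t=\frac{\int q\,\nu_t}{\int(1-q)\,\nu_t},\qquad\hat o_t=\frac{\int\hat q\,\hat\nu_t}{\int(1-\hat q)\,\hat\nu_t}.$$
The bounds above give $\hat o_t\approx_\omega o_t$, because $\omega=4\tau\eta+2\eta$. Since $p_t(s_0,C)/p_{t+1}(s_0,C)=1+o_t$,
$$-\log p_N(s_0,C)=\sum_{t=0}^{N-1}\log(1+o_t),\tag{11}$$
and likewise for $\hat s$.

An increasing concave function that vanishes at $0$ preserves the relation $\approx_\omega$. Applied to $\log(1+x)$, this shows that the two sums (11) agree up to a factor $e^\omega$, which is the first claim. For a box, the same fact applied to $1-e^{-x}$ gives the bound on the failure probability. The additive bound follows because $x\mapsto\exp(-e^x)$ is $1/e$-Lipschitz. ∎

### Proof of Theorem 11

Keep the notation above, with $C=A$. For $t\ge M$, the function $\nu_t$ is a positive mixture of rows of $k^M$, and $\nu_M$ is one such row. By (2), $d_H(\nu_t,\nu_M)\le\Delta(k^M)\le\varepsilon$. Therefore
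$$o_t\approx_\varepsilon o_M\qquad(t\ge M).\tag{12}$$
It follows that $\hat o_{\min\{t,M\}}\approx_{\omega+\varepsilon}o_t$ for all $t$. Since
$$-\log\tilde p_N=\sum_{t=0}^{N-1}\log\big(1+\hat o_{\min\{t,M\}}\big),$$
comparison with (11) proves both claims. ∎

### Proof of Corollary 12

Relations (11) and (12) use only the memory bound. By Theorem 7(b), we may take $\tau$ polynomial in $D$ and the input length. Put $M=\tau\lceil\log_2(8/\varepsilon)\rceil$, so that (12) holds with $\varepsilon/2$. It then suffices to estimate $o_t=(p_t-p_{t+1})/p_{t+1}$ for $0\le t\le M$, each up to a factor $e^{\varepsilon/4}$.

The vector $(s(1),\dots,s(t+1))$ is a non-degenerate Gaussian vector with rational parameters of polynomial size. The number $p_{t+1}$ is the probability that it lies in a box. The number $p_t-p_{t+1}$ is a sum of probabilities of $2n$ disjoint, unbounded boxes. These are indexed by the first coordinate of $s(t+1)$ that violates its constraint and by the side on which it does so.

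The Gaussian measure of a rational box has a fully polynomial randomized approximation scheme, as a special case of log-concave integration [15]. The mode needed to start that algorithm is found by convex quadratic programming. The required inner and outer radii have logarithms polynomial in the input length.

Apply this scheme to each of the $(2n+1)(M+1)$ boxes, with accuracy $\varepsilon/8$. Take medians of independent runs, so that all estimates are correct with probability at least $3/4$. Finally, evaluate (11) with $o_M$ in place of $o_t$ for $t>M$. All these later terms are equal, so they require one multiplication. ∎

### Proof of Proposition 13

We embed an exponentially long circle in a box. The process performs an unbiased random walk along the circle, and the abstraction adds a small bias.

*The circle.* For large $m$, let $\mathbb T=\mathbb R/(2^{m+1}\pi\mathbb Z)$, and define
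$$\Gamma:\mathbb T\to\mathbb C^{m+1},\qquad\Gamma(\theta)=\big(e^{i\theta/2^j}\big)_{j=0}^m .$$
Suppose that $\theta$ and $\theta'$ are at distance $r>\pi$ in $\mathbb T$. Then $r/2^j\in(\pi/2,\pi]$ for some $j\le m$, so $\|\Gamma(\theta)-\Gamma(\theta')\|_\infty>1$. Consequently,
$$\|\Gamma(\theta)-\Gamma(\theta')\|_\infty\le1\quad\Longrightarrow\quad\operatorname{dist}(\theta,\theta')\le\tfrac\pi2\,|e^{i\theta}-e^{i\theta'}|.\tag{13}$$
Let $U$ be the set of $z\in\mathbb C^{m+1}$ for which some $\theta$ satisfies $z_0=|z_0|e^{i\theta}$ and $\|z-\Gamma(\theta)\|_\infty\le1/4$. By (13), this $\theta=\theta(z)$ is unique. Also by (13), $\operatorname{dist}(\theta(z),\theta(z'))=O(|z_0-z_0'|)$ whenever $z,z'\in U$ and $\|z-z'\|_\infty\le1/2$.

*The system.* The state is $(z,w)\in\mathbb C^{m+1}\times\mathbb R$, so $n=2m+3$. On $U\times\mathbb R$, set
$$f(z,w)=\big(\Gamma(\theta(z)+6w),\,0\big).$$
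Each real component of $f$ is bounded by $1$ and is $O(1)$-Lipschitz in the supremum norm. Extend it to $\mathbb R^n$ with the same two properties, by McShane's extension theorem and truncation.

Give each real noise coordinate variance $1/(10^5m)$. The safe box is $(0,2]$ in the coordinate $\operatorname{Re}z_m$ and $(-2,2]$ in all others. The computation in Example 2 gives $\ell_{ij}=O(n)$. Take
$$s_0=(\Gamma(0),0),\qquad\delta=2^{-\lfloor m/2\rfloor},\qquad N=2^{m+3}/\delta,$$
and let $\xi$ round each real coordinate up to a multiple of $\delta$. Note that $N=O(2^{3m/2})$.

Let $\mathcal G$ be the event that every complex noise coordinate, and the noise in $w$, has modulus at most $1/100$ up to time $N$. A union bound gives $\mathbb P(\mathcal G)\ge1-O(mNe^{-5m})=1-o(1)$. Write $\gamma_t$ and $w_t$ for the noise added to $z_0$ and to $w$ on arrival at time $t$.

*The concrete process.* Define $\vartheta_1=0$ and
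$$\vartheta_{t+1}=\vartheta_t+\arg\big(1+e^{-i\vartheta_t}\gamma_t\big)+6w_t .$$
On $\mathcal G$, the state at time $t\ge1$ is $(\Gamma(\vartheta_t),0)$ plus the current noise. By rotation invariance, the increments are independent, symmetric and of bounded variance. Kolmogorov's inequality gives $\max_{t\le N}|\vartheta_t|\le2^m$ with probability $1-O(N4^{-m})=1-o(1)$. On this event and $\mathcal G$, we have $\operatorname{Re}z_m\ge\cos1-1/100>0$ throughout. Hence $p_N=1-o(1)$.

*The abstraction.* Use the process $\hat s$ from the proof of Theorem 10. On $\mathcal G$, and until it leaves the box, it has the same description with $\hat\vartheta_1=0$ and
$$\hat\vartheta_{t+1}=\hat\vartheta_t+\arg\big(e^{-i\hat\vartheta_t}\,\xi(e^{i\hat\vartheta_t}+\gamma_t)\big)+6\,\xi(w_t).$$
On $\mathcal G$, rounding changes the argument by at most $2\delta$. So each increment is at least
$$Y_t=\arg\big(1+e^{-i\hat\vartheta_t}\gamma_t\big)+6\,\xi(w_t)-2\delta .$$
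By symmetry, $\mathbb E\,\xi(w_t)=\delta/2$. The $Y_t$ are therefore independent and identically distributed, with mean $\delta$ and bounded variance. Their sum over $1\le t<N$ has mean $2^{m+3}-\delta$ and standard deviation $O(2^{3m/4})$. Hence $\hat\vartheta_N>2^m\pi$ with probability $1-o(1)$.

On $\mathcal G$ the increments have modulus less than $1$, so $|\hat\vartheta_t-2^m\pi|\le1$ for some $t\le N$. At that time $\operatorname{Re}z_m<0$, unless the process has already left the box. Hence $\hat p_N=o(1)$. ∎
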